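\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mk}{\mathcal{K}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\my}{\mathcal{Y}}
\newcommand{\mz}{\mathcal{Z}}
\newcommand{\mq}{\mathcal{Q}}
\newcommand{\mf}{\mathcal{F}}
\newcommand{\mh}{\mathcal{H}}
\newcommand{\ball}{\mathcal{C}^{s,\mathcal{K}}}
\newcommand{\qed}{\hfill $\blacksquare$}

\begin{document}
\title{\bf Minimax excess risk for deep learning under weak dependence with arbitrary polynomial decay}
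\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study the learning of an $s$-H\"older predictor of $d$ variables, with a Lipschitz loss, from a $\psi$-weakly dependent process whose coefficients are $\mathcal{O}(r^{-\gamma})$.
The minimax exponent of the excess risk is determined for all $s$, $d$ and $\gamma>0$. With $\bar s=\max(s,1)$, it equals
\[
\min\Big\{\frac12,\frac sd,\frac{\gamma}{1+\gamma},\frac{2s\gamma}{d+2\bar s}\Big\}\ \text{ for $\theta$- and $\eta$-dependence},\qquad
\min\Big\{\frac12,\frac sd,\frac{s\gamma}{d+2\bar s}\Big\}\ \text{ for $\kappa$- and $\lambda$-dependence}.
\]
The upper bounds hold for every Lipschitz loss and are achieved by one deep neural network estimator, which uses neither $\gamma$ nor $\psi$. The lower bounds hold for the absolute loss.
When $1/2$ is the only smallest term, the rate is exactly $n^{-1/2}$.
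This improves the exponent $s/(2s+d)$ given by Kengne (2023) for $\gamma>3$, and locates the decay rate below which weak dependence slows down learning.

\section{Introduction}
Let $\{Z_t=(X_t,Y_t),~t\in\Z\}$ be a stationary and ergodic process with values in $\mz=\mx\times\my\subset\R^d\times\R$, of which $Z_1,\dots,Z_n$ are observed.
Given a loss $\ell:\R\times\my\to[0,\infty)$, a measurable predictor $h:\mx\to\R$ has risk and empirical risk
\[
R(h)=\E\,\ell\big(h(X_0),Y_0\big),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell\big(h(X_t),Y_t\big).
\]
Its excess risk is $R(h)-R(h^*)$, where $h^*$ minimizes $R$ over all measurable predictors. We ask how small this quantity can be made when $h^*$ is smooth and the process is weakly dependent in the sense of Doukhan and Louhichi \cite{DL}.

\medskip

Our predictors are deep neural networks (DNNs) with an activation function $\sigma$, that is, maps
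\[
h=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:\R^d\to\R,
\]
where the $A_i$ are affine and $\sigma$ acts on each coordinate.
We write $\mh_\sigma(L,N,S,B,F)$ for the networks with at most $L$ hidden layers, at most $N$ units per hidden layer and at most $S$ nonzero parameters, all bounded by $B$ in absolute value, such that $|h|\le F$ on $\mx$.

\medskip

The starting point of this work is Kengne \cite[Theorem 4.1 and Remark 4.2]{K}. It considers a Lipschitz loss, an $s$-H\"older target and dependence coefficients $\mathcal{O}(r^{-\gamma})$ with $\gamma>3$, and gives the rate $n^{-1/\alpha}$ for all $\alpha>2+d/s$.
Later studies of $\psi$-weak dependence treat penalized estimators \cite{KWpen} and heavy tails \cite{KWrob}, with rates close to $n^{-1/3}$ for very smooth targets.
Minimax rates for DNNs have been obtained for particular losses under other dependence conditions: exponential strong mixing \cite{KWmix}, Markov dependence \cite{AK}, or a Bernstein-type inequality taken as a hypothesis \cite{KWgen}. See also \cite{HLMH} and \cite{BKL} for regression under exponential $\tau$-mixing and physical dependence.
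The closest result for slowly decaying coefficients is that of Deb and Mukherjee \cite{DM}, who describe the trade-off between entropy and dependence under $\beta$-mixing.
Related uniform bounds are known for $\rho$-mixing sequences \cite{FG}, Markov chains \cite{Ri} and functional dependence \cite{PR}.
These results do not cover $\psi$-weak dependence, which controls only covariances of Lipschitz functions.
Our first contribution is an upper bound.
\begin{itemize}
\item[(i)] For every $\gamma>0$, a DNN estimator has expected excess risk $\mathcal{O}(n^{-\rho+\varepsilon})$ for all $\varepsilon>0$, with $\rho$ given in (\ref{rho}). For $\gamma\ge3$ one has $\rho=\min(1/2,s/d)>s/(2s+d)$. In an explicit range, which includes $\gamma\ge3$ and $s>d/2$, the bound is $\mathcal{O}(n^{-1/2})$ with no additional factor.
\end{itemize}

To our knowledge, no lower bound reflecting the dependence was available in this setting. Our second contribution provides one.
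\begin{itemize}
\item[(ii)] For the absolute loss and all $(s,d,\gamma)$, no estimator has a uniform rate faster than $n^{-\rho}$. Thus $\rho$ is the minimax exponent. It contains a term that is absent under $\beta$-mixing, and it separates $\theta$- and $\eta$-dependence from $\kappa$- and $\lambda$-dependence.
\end{itemize}
The estimator minimizes the empirical risk over sparse networks of the kind used in \cite{K}, restricted to those that are close to the H\"older ball. We show that this restriction cannot simply be removed.

\medskip

Notations and assumptions are collected in Section 2. Section 3 deals with H\"older functions and states a uniform deviation bound. The bounds on the excess risk are in Section 4, and the proofs are in Section 5.

\section{Notations and assumptions}
\subsection{Some notations}
\begin{itemize}
\item $\|x\|$ is the maximum norm of $x\in\R^d$, $\mathbf e=(1,0,\dots,0)$, and $[s]$ is the integer part of $s$. We put $\bar s=\max(s,1)$, $x\wedge y=\min(x,y)$, $x_+=\max(x,0)$ and $\log_+x=\max(1,\log x)$.
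\item $\mz$ carries the distance $\|x-x'\|+|y-y'|$, and $\mz^u$ carries the sum of the distances of the $u$ components. $\lip(g)$ is the Lipschitz constant of $g$, and $\|h\|_{\infty,\mx}=\sup_\mx|h|$.
\item $Pf=\E f(Z_0)$ and $P_nf=n^{-1}\sum_{t=1}^nf(Z_t)$. A function of $x$ is also regarded as a function of $z=(x,y)$. For a predictor $h$, $\ell_h(z)=\ell(h(x),y)$.
\item $\|W\|_{L^\nu}=(\E|W|^\nu)^{1/\nu}$ for a random variable $W$.
\item Always $n\ge2$. The letter $C$ denotes a constant that may change from line to line. It may depend on $d,s,\mk,\mk_\ell,A,\gamma$ and $\varepsilon$ introduced below, but not on $n$, and not otherwise on the law of the process. $C_p$ depends on $p$ only.
\end{itemize}

\subsection{Some assumptions and weak dependence}
\begin{enumerate}
\item[(\textbf{A1}):] $\mx$ is a compact subset of $[0,1]^d$.
\item[(\textbf{A2}):] $|\ell(u,y)-\ell(u',y')|\le\mk_\ell(|u-u'|+|y-y'|)$ on $\R\times\my$, and $\E\,\ell(0,Y_0)<\infty$.
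\end{enumerate}
Any compact input space satisfies (\textbf{A1}) after an affine rescaling, which the first layer of a network can absorb. The loss need not be convex or bounded, and the law of $X_0$ is arbitrary.

\begin{Def}[\cite{DL,Ded}]\label{wd}
The process is $(\psi,\epsilon)$-weakly dependent if, for all $r\ge1$, all indices $s_1\le\dots\le s_u\le s_u+r\le t_1\le\dots\le t_v$, and all Lipschitz functions $g_1:\mz^u\to[-1,1]$ and $g_2:\mz^v\to[-1,1]$,
\[
\big|\cov\big(g_1(Z_{s_1},\dots,Z_{s_u}),g_2(Z_{t_1},\dots,Z_{t_v})\big)\big|\le\psi\big(\lip(g_1),\lip(g_2),u,v\big)\,\epsilon(r).
\]
\end{Def}
The four classical choices of $\psi(L_1,L_2,u,v)$ are
\begin{equation}\label{psi}
vL_2\quad(\theta),\qquad uL_1+vL_2\quad(\eta),\qquad uvL_1L_2\quad(\kappa),\qquad uL_1+vL_2+uvL_1L_2\quad(\lambda).
\end{equation}
We set $\chi=0$ in the cases $\theta,\eta$, and $\chi=1$ in the cases $\kappa,\lambda$.
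\begin{enumerate}
\item[(\textbf{A3}):] The process is stationary, ergodic and $(\psi,\epsilon)$-weakly dependent for one of the functions (\ref{psi}), with $\epsilon(r)=Ar^{-\gamma}$ for some $A,\gamma>0$.
\end{enumerate}
By rescaling, (\textbf{A3}) shows that if $|g_1|,|g_2|\le b$ and $\lip(g_1),\lip(g_2)\le\Lambda$, then the covariance in Definition \ref{wd} satisfies
\begin{equation}\label{cov}
|\cov(g_1,g_2)|\le A\big((u+v)b\Lambda+\chi uv\Lambda^2\big)r^{-\gamma}.
\end{equation}
In \cite{K} the test functions are normalized by $\lip(g_i)\le1$ rather than $|g_i|\le1$. With that convention, homogeneity shows that each of the four conditions implies our $\kappa$-dependence with coefficients $3\epsilon(r)$. Our upper bounds with $\chi=1$ therefore cover it too.

\section{H\"older smooth functions: approximation and uniform deviations}
For $s,\mk>0$, let $\ball$ be the set of $[s]$ times continuously differentiable functions $g:[0,1]^d\to\R$ such that
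\[
\sum_{|\beta|\le[s]}\|\partial^\beta g\|_\infty+\sum_{|\beta|=[s]}\ \sup_{x\ne x'}\frac{|\partial^\beta g(x)-\partial^\beta g(x')|}{\|x-x'\|^{s-[s]}}\le\mk .
\]
A function on $\mx$ is said to belong to $\ball$ if it is the restriction of such a $g$.
\begin{enumerate}
\item[(\textbf{A4}):] Either $\sigma$ is continuous, piecewise linear with finitely many pieces, and not affine; or $\sigma$ is three times continuously differentiable with bounded derivatives on an open interval containing a point where $\sigma'\sigma''\ne0$.
\end{enumerate}
We shall use the following published result.

\begin{thm}[Ohn and Kim {\cite[Theorem 1]{OK}}]\label{approx}
Under (\textbf{A4}), there are $L_0,N_0,S_0,B_0>0$, depending only on $d,s,\mk,\sigma$, such that for all $\delta\in(0,1)$ and $g\in\ball$, the class
\begin{equation}\label{arch}
\mh_\sigma\big(L_0\log_+(1/\delta),\ N_0\delta^{-d/s},\ S_0\delta^{-d/s}\log_+(1/\delta),\ B_0\delta^{-4(d/s+1)},\ \mk+1\big)
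\end{equation}
contains a network $h$ with $|h-g|\le\delta$ on $[0,1]^d$.
\end{thm}

The dependence enters our bounds through three numbers:
\begin{equation}\label{param}
d_*=\max\Big\{d,\ \frac{(1+\chi)(\bar s+d/2)}{\gamma}\Big\},\qquad a=\min(1,\gamma),\qquad
\nu=\begin{cases}1+a&\text{if }\chi=0,\\ 2&\text{if }\chi=1.\end{cases}
\end{equation}
Here $d_*$ plays the role of an effective dimension. Put $\rho=\min(a/\nu,\ s/d_*)$. Explicitly,
\begin{equation}\label{rho}
\rho=\begin{cases}
\min\Big\{\dfrac12,\ \dfrac sd,\ \dfrac{\gamma}{1+\gamma},\ \dfrac{2s\gamma}{d+2\bar s}\Big\}&\text{in the cases }\theta,\eta,\\[3mm]
\min\Big\{\dfrac12,\ \dfrac sd,\ \dfrac{s\gamma}{d+2\bar s}\Big\}&\text{in the cases }\kappa,\lambda.
\end{cases}
\end{equation}

\begin{thm}\label{dev}
Assume (\textbf{A1})--(\textbf{A3}), and let $U_n=\sup_{g\in\ball}|(P_n-P)(\ell_g-\ell_0)|$.
\begin{enumerate}
\item[\rm(i)] For every $\varepsilon>0$, $\E U_n\le Cn^{-\rho+\varepsilon}$.
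\item[\rm(ii)] If $\gamma>1$ and $s>d_*/2$, then $\E U_n\le Cn^{-1/2}$.
\end{enumerate}
\end{thm}
The condition in (ii) says that all the terms of (\ref{rho}) after the first exceed $1/2$.

\section{Excess risk bounds}
Let $\rho_0=\min(1/2,s/d)$ and $\delta_n=n^{-\rho_0}$. Denote by $\mh_{\sigma,n}$ the class (\ref{arch}) with $\delta=\delta_n$, and set
\[
\mathcal G_n=\big\{h\in\mh_{\sigma,n}:\ \|h-g\|_{\infty,\mx}\le\delta_n\text{ for some }g\in\ball\big\}.
\]
The estimator is any measurable $\widehat h_n\in\mathcal G_n$ such that
\begin{equation}\label{erm}
\widehat R_n(\widehat h_n)\le\inf_{h\in\mathcal G_n}\widehat R_n(h)+\delta_n .
\end{equation}
One exists because $\mathcal G_n$ is nonempty and separable for the uniform norm. Its definition involves $s$ and $\mk$, but not $\psi$, $A$ or $\gamma$.
\begin{enumerate}
\item[(\textbf{A5}):] Some minimizer $h^*$ of the risk belongs to $\ball$.
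\end{enumerate}

\begin{thm}\label{upper}
Assume (\textbf{A1})--(\textbf{A5}). For every $\varepsilon>0$ and $n\ge2$,
\[
\E\big[R(\widehat h_n)-R(h^*)\big]\le Cn^{-\rho+\varepsilon}.
\]
If $\gamma>1$ and $s>d_*/2$, the right-hand side can be replaced by $Cn^{-1/2}$.
Moreover, for all $\alpha>1/\rho$ and $\tau\in(0,1)$, there is an $n_0$, depending only on $\alpha,\tau,d,s,\mk,\mk_\ell,A,\gamma$, such that for $n\ge n_0$,
\[
R(\widehat h_n)-R(h^*)\le n^{-1/\alpha}\quad\text{with probability at least }1-\tau .
\]
\end{thm}

For the next two statements, take $\mx=[0,1]^d$, $\my=[-1,1]$ and $\ell(u,y)=|u-y|$. Fix one of the functions $\psi$ in (\ref{psi}) and any $A,\gamma,s,\mk>0$. Let $\mathcal P$ be the set of laws of processes that satisfy (\textbf{A3}) and (\textbf{A5}) with these parameters.

\begin{thm}\label{lower}
There is a constant $c>0$ such that, for all $n\ge2$,
\[
\inf_{\widetilde h_n}\ \sup_{\mathcal P}\ \E\big[R(\widetilde h_n)-R(h^*)\big]\ge c\,n^{-\rho},
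\]
where the infimum is over all estimators based on $Z_1,\dots,Z_n$.
\end{thm}

The next proposition explains why (\ref{erm}) uses $\mathcal G_n$ rather than $\mh_{\sigma,n}$.

\begin{prop}\label{fail}
Let $\sigma(x)=x_+$ and $F>0$. Suppose that $L_n,N_n,S_n\to\infty$ and that $B_n$ grows at least like a positive power of $n$. There are $c>0$ and a sequence of laws in $\mathcal P$ under which, with probability tending to one, $\widehat R_n$ attains its minimum on $\mh_\sigma(L_n,N_n,S_n,B_n,F)$ and every minimizer has excess risk at least $c$.
\end{prop}

\begin{rmrk}\rm
We have $\rho_0=s/\max(d,2s)$ and $d+2\bar s\le3\max(d,2s)$, with equality when $d=1$ and $s\le1/2$. Hence $\rho$ equals the exponent $\rho_0$ of independent data for all $(s,d)$ if and only if
\[
\gamma\ge3/2\quad\text{in the cases }\theta,\eta,\qquad\qquad\gamma\ge3\quad\text{in the cases }\kappa,\lambda .
\]
Under the decay assumed in \cite{K}, the condition $\alpha>2+d/s$ thus becomes $\alpha>\max(2,d/s)$, and the rate is $n^{-1/2}$ as soon as $s>d/2$.

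The bound of \cite[Theorem 4.1]{K} involves a variance constant $C_{n,1}$ for the whole network class, whose growth in $n$ is not estimated there. Proposition \ref{fail} shows that the rate deduced from it cannot hold uniformly over $\mathcal P$ for the unrestricted minimizer.
\end{rmrk}

\begin{rmrk}\rm
Under $\beta$-mixing with coefficients $\mathcal O(r^{-\gamma})$, \cite[Corollary 3.1]{DM} gives the exponent $\min\{1/2,s/d,\gamma/(1+\gamma)\}$ for $\E U_n$, apart from boundary cases. The last term in each line of (\ref{rho}) has no counterpart there. It comes from processes whose small-scale structure stays frozen for a long time. For example, when $d=1$, $s=1/4$ and $\gamma=6/5$, the exponent is $1/4$ under $\beta$-mixing, $1/5$ under $\theta$- or $\eta$-dependence, and $1/10$ under $\kappa$- or $\lambda$-dependence.
\end{rmrk}

\begin{rmrk}\rm
Outside the range of Theorem \ref{dev}(ii), our upper and lower bounds differ by a factor $n^\varepsilon$, and we do not determine the subpolynomial terms.
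Particular losses, such as those with a curved risk, may allow faster rates.
The exponent $s/(s+d)$ is stated in \cite{KWrob,KWgen} for Lipschitz losses and independent or rapidly mixing data. It is smaller than $\rho_0$ when $s<d$. When $s>d$ it cannot hold uniformly without a further condition, because the lower bound $cn^{-1/2}$ in Theorem \ref{lower} is proved with independent data.
\end{rmrk}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{dev}}
Dyadic chaining reduces $U_n$ to sums, over small cubes, of maxima over polynomially many functions. Proposition \ref{local} bounds these sums by induction on the sample size, and Lemmas \ref{two} and \ref{sum} supply the induction step. Lemma \ref{gauss} is used only for part (ii).

Several classical ideas are borrowed. The recursion on block lengths is in the spirit of Ibragimov \cite{Ib}. Extrema over random subsets serve as Lipschitz test functions, as in Bourgain's embedding \cite{Bo}. The stopping cubes are those of the Calder\'on--Zygmund decomposition, and Lemma \ref{gauss} uses characteristic functions in the manner of Newman \cite{Ne}.

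\medskip

Let $\mf$ be a finite set, $p\ge4$ an even integer and $H\ge1$. Let $\pi$ be a probability on $\mf$ with $\pi_f\ge H^{-p}$ for all $f$. For $x\in\R^\mf$, put $|x|_p=(\sum_f\pi_fx_f^p)^{1/p}$ and $|x|_\infty=\max_f|x_f|$. Then
\begin{equation}\label{norms}
|x|_p\le|x|_\infty\le H|x|_p .
\end{equation}
For random vectors $V_1,\dots,V_K$ in $\R^\mf$, define
\[
c(L;V_1,\dots,V_K)=\sup_{g,g'}\big|\cov\big(g(V_1,\dots,V_{K-1}),g'(V_K)\big)\big|,
\]
where $g,g'$ take values in $[0,1]$ and are $L$-Lipschitz for $|\cdot|_\infty$ in each of their vector arguments. This quantity is nondecreasing in $L$.

\begin{lem}\label{two}
Let $U,W$ be random vectors with $|U|_p,|W|_p\le1$. Let $k,l\ge1$ be integers with $k+l=p$, and let $\delta\in(0,1)$. Then
\[
\Big|\sum_f\pi_f\cov(U_f^k,W_f^l)\Big|\le C_p\,\delta\,\E\big(|U|_p^2+|W|_p^2\big)+C_pH\delta^{-3p}\,c(p/\delta;U,W).
\]
\end{lem}

\noindent\textbf{Proof.}
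Splitting the coordinates into positive and negative parts, we may assume that they lie in $[0,H]$.
Let $T=\{2^i\delta:\ i=0,1,\dots\}\cap[0,H]$, so that $\#T\le2H/\delta$. For $t\in T$ and $x,y\in[0,H]$, set
\[
\alpha_t(x)=\frac{(x\wedge2t)^k-(x\wedge t)^k}{(2t)^k},\qquad
\beta_t(y)=\frac{(y\wedge(t/\delta))^l-(y\wedge\delta t)^l}{(t/\delta)^l}.
\]
These functions are $(p/\delta)$-Lipschitz, with $0\le\alpha_t(x)\le\ind\{x>t\}$ and $0\le\beta_t(y)\le\ind\{y>\delta t\}$. Moreover,
\[
x^k=(x\wedge\delta)^k+\sum_{t\in T}(2t)^k\alpha_t(x),\qquad
0\le y^l-(t/\delta)^l\beta_t(y)\le y^l\ind\{t<\delta y\}+(\delta t)^l .
\]
Summing geometric series, we obtain
\begin{align}
\Big|x^ky^l-2^k\delta^{-l}\sum_{t\in T}t^p\alpha_t(x)\beta_t(y)\Big|
&\le\delta x^{k-1}y^l+\sum_{t<\delta y}(2t)^ky^l+\sum_{t<x}(2t)^k(\delta t)^l\nonumber\\
&\le C_p\delta\,(x^{p-1}+y^{p-1}+x^p+y^p).\label{layers}
\end{align}

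Let $\lambda_t=\delta^{2p}t^p$. Let $\Pi_t$ be a random subset of $\mf$ that contains each $f$ independently with probability $1-e^{-\lambda_t\pi_f}$. For $E,E'\subset\mf$,
\begin{equation}\label{hit}
\big|\PP(\Pi_t\text{ meets }E\text{ and }E')-\lambda_t\pi(E\cap E')\big|\le\lambda_t^2\pi(E)\pi(E').
\end{equation}
Indeed, the probability is at least $1-e^{-\lambda_t\pi(E\cap E')}$. For the upper bound, the event requires $\Pi_t$ to meet either $E\cap E'$ or both of the disjoint sets $E\setminus E'$ and $E'\setminus E$.

For vectors $x,y\in[0,H]^\mf$, put $g_t(x)=\max_{f\in\Pi_t}\alpha_t(x_f)$ and $g'_t(y)=\max_{f\in\Pi_t}\beta_t(y_f)$, with $\max\emptyset=0$. These functions have values in $[0,1]$ and are $(p/\delta)$-Lipschitz for $|\cdot|_\infty$.
Suppose that $|x|_p,|y|_p\le1$. Apply (\ref{hit}) to $E=\{f:\alpha_t(x_f)>u\}$ and $E'=\{f:\beta_t(y_f)>u'\}$, and integrate over $(u,u')\in[0,1]^2$. Since $\pi\{f:y_f>\delta t\}\le(\delta t)^{-p}$, we get
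\[
\Big|\E_\Pi\big[g_t(x)g'_t(y)\big]-\lambda_t\sum_f\pi_f\alpha_t(x_f)\beta_t(y_f)\Big|\le\delta^{3p}t^p\,\pi\{f:x_f>t\}.
\]
Multiply by $2^k\delta^{-l-2p}$ and sum over $t$, using $\sum_tt^p\pi\{f:x_f>t\}\le2|x|_p^p$. Together with (\ref{layers}), this gives
\[
\Big|\sum_f\pi_fx_f^ky_f^l-2^k\delta^{-l-2p}\sum_{t\in T}\E_\Pi\big[g_t(x)g'_t(y)\big]\Big|\le C_p\delta\big(|x|_p^2+|y|_p^2\big).
\]
Integrate with respect to the law of $(U,W)$, then with respect to the product of its marginals, and subtract. For each realization of $\Pi_t$ we have $|\cov(g_t(U),g'_t(W))|\le c(p/\delta;U,W)$. As $\delta^{-l-2p}\,\#T\le2H\delta^{-3p}$, the lemma follows. \qed

\begin{lem}\label{sum}
Let $V_1,\dots,V_K$, with $K\ge2$, be consecutive terms of a stationary sequence of bounded centered vectors in $\R^\mf$. Let $\nu\in(1,2]$ and $\Theta=pH(2K)^{4p^2}$. Then
\[
\PP\big(|V_1+\dots+V_K|_p>2\big)\le C_p\big(K\,\E|V_1|_p^\nu+\Theta\,c(\Theta;V_1,\dots,V_K)\big).
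\]
\end{lem}

\noindent\textbf{Proof.}
Write $v=\E|V_1|_p^\nu$ and $c=c(\Theta;V_1,\dots,V_K)$. We may assume $Kv\le1$.
By (\ref{norms}), the map $\Gamma(x)=x/\max(1,|x|_p)$ is $(1+H)$-Lipschitz for $|\cdot|_\infty$. Set
\[
W_i=\Gamma(V_i)-\E\Gamma(V_i),\qquad S_i=W_1+\dots+W_i,\qquad m_i=\E|S_i|_p^p,\qquad m_0=0 .
\]
Then $|W_i|_p\le2$ and $\E|W_i|_p^2\le4v$. Also $\PP(\Gamma(V_i)\ne V_i)\le v$, and $|\E\Gamma(V_i)|_p\le\E(|V_i|_p-1)_+\le v$ because $V_i$ is centered. Hence
\begin{equation}\label{trunc}
\PP\big(|V_1+\dots+V_K|_p>2\big)\le Kv+\PP(|S_K|_p>1)\le Kv+m_K .
\end{equation}
For $i\ge2$, apply Lemma \ref{two} to $U=S_{i-1}/(2K)$ and $W=W_i/(2K)$, with $\delta=(2K)^{-p}$. We have $\E|U|_p^2\le v$ and $\E|W|_p^2\le v$. By stationarity and the Lipschitz property of $\Gamma$, $c(p/\delta;U,W)\le c$. Thus, for $k,l\ge1$ with $k+l=p$,
\[
\Big|\sum_f\pi_f\cov(S_{i-1,f}^k,W_{i,f}^l)\Big|\le C_p\big(v+H(2K)^{p+3p^2}c\big)\le C_p(v+\Theta c/K).
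\]
The sum $\sum_f\pi_f\,\E S_{i-1,f}^k\,\E W_{i,f}^l$ vanishes for $l=1$. For $l\ge2$, H\"older's inequality bounds its absolute value by $\E|S_{i-1}|_p^k\,\E|W_i|_p^l\le C_p(1+m_{i-1})v$. Finally, $\E|W_i|_p^p\le C_pv$. The binomial formula therefore gives, for $1\le i\le K$,
\[
m_i\le(1+C_pv)m_{i-1}+C_p(v+\Theta c/K).
\]
Since $Kv\le1$, it follows that $m_K\le C_p(Kv+\Theta c)$. Insert this in (\ref{trunc}). \qed

\medskip

For $j\ge0$, let $\mq_j$ be the partition of $[0,1]^d$ into $2^{jd}$ dyadic cubes of side $2^{-j}$, these partitions being nested. Let $x_Q$ be the center of $Q$. For $Q,Q'\in\mq_j$, write $Q'\sim Q$ if $\|x_Q-x_{Q'}\|\le2^{-j}$. The function $\phi_Q(x)=(1-2^j\mathrm{dist}(x,Q))_+$ is $2^j$-Lipschitz, and
\[
\ind_Q\le\phi_Q\le\sum_{Q'\sim Q}\ind_{Q'} .
\]
In particular, at most $3^d$ of the functions $\phi_Q$, $Q\in\mq_j$, are nonzero at a given point.

\begin{prop}\label{local}
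Assume (\textbf{A1}) and (\textbf{A3}), and let $C_0\ge1$. For each $j\ge0$ and $Q\in\mq_j$, let $\mf_Q$ be a set of at most $C_02^{C_0j}$ functions on $\mz$ that contains $\phi_Q$. Suppose that $|f|\le\phi_Q$ and $\lip(f)\le C_02^{j\bar s}$ for all $f\in\mf_Q$. Then, for every $\varepsilon>0$ and whenever $2^j\le n$,
\[
\sum_{Q\in\mq_j}\Big\|\max_{f\in\mf_Q}|(P_n-P)f|\Big\|_{L^\nu}\le Cn^\varepsilon\Big(\frac{2^{jd_*}}{n}\Big)^{a/\nu},
\]
where $C$ may also depend on $C_0$.
\end{prop}

\noindent\textbf{Proof.}
Fix $n$. All the levels $j$ below satisfy $2^j\le n$. Choose an even $p\ge\max(4,C_0/\varepsilon)$, and set
\[
H=(2C_0n^{C_0})^{1/p},\qquad K=\lceil n^{\varepsilon/(4p^2)}\rceil,\qquad\Theta=pH(2K)^{4p^2}\le Cn^{2\varepsilon}.
\]
Equip $\mf_Q$ with the average $\pi$ of the uniform law and the Dirac mass at $\phi_Q$. Then $\pi_f\ge H^{-p}$ for all $f$.

\medskip

\noindent(1) \emph{Weights.}
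For $Q\in\mq_j$, let $w_Q=3^d\,\E(1+2^j\|X_0-x_Q\|)^{-d}$. Then
\begin{equation}\label{w1}
w_Q\ge\max(P\phi_Q,\ 2^{-jd}),\qquad\sum_{Q\in\mq_j}w_Q\le C\sum_{k=0}^{2^j}\frac1{1+k}\le C\log n .
\end{equation}
Suppose that $S\in\mq_i$ with $i\le j$ and $\|x_Q-x_S\|\le2^{-i}$. Then $1+2^j\|x-x_Q\|\le2^{j-i+1}(1+2^i\|x-x_S\|)$ for all $x$, so
\begin{equation}\label{w2}
w_S\le2^{(j-i+1)d}\,w_Q .
\end{equation}
This applies when $Q\subset S$ and when $Q\sim S$. For $1\le q\le n$, define
\[
\Delta_Q(q)=\frac{\big|((P_q-P)f)_{f\in\mf_Q}\big|_p}{w_Q},\quad
M_j(q)=\sum_{Q\in\mq_j}w_Q\E\Delta_Q(q)^\nu,\quad
\widetilde M_j(q)=\sum_{Q\in\mq_j}w_Q\E(1\wedge\Delta_Q(q))^\nu .
\]
By (\ref{w1}), $\widetilde M_j(q)\le C\log n$.

\medskip

\noindent(2) \emph{Large values are detected at a coarser level.}
We claim that
\begin{equation}\label{stop}
2^{-jd_*a}M_j(q)\le C\sum_{i=0}^j2^{-id_*a}\widetilde M_i(q).
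\end{equation}
Fix the sample, and write $\Delta_Q=\Delta_Q(q)$ and $P_q(Q)=P_q\ind_Q$. Call a dyadic cube $Q$ heavy if $P_q(Q)>3w_Q$. A heavy cube has $(P_q-P)\phi_Q>2w_Q$, hence $\Delta_Q>1$. The cube $[0,1]^d$ is not heavy.

For $Q\in\mq_j$ we have $\Delta_Q\le1+\sum_{Q'\sim Q}P_q(Q')/w_Q$. By (\ref{w2}), the cubes $Q'$ that are not heavy contribute at most $C$ to this sum. Treating separately the cases $\Delta_Q\le1$ and $\Delta_Q>1$, and using (\ref{w2}) again, we get
\[
\sum_{Q\in\mq_j}w_Q\Delta_Q^\nu\le C\sum_{Q\in\mq_j}w_Q(1\wedge\Delta_Q)^\nu+C\sum_{Q\in\mq_j\text{ heavy}}w_Q^{1-\nu}P_q(Q)^\nu .
\]
Each heavy $Q\in\mq_j$ lies in a maximal heavy cube $S\in\mq_i$, with $1\le i\le j$. The parent of $S$ is not heavy, so (\ref{w2}) gives $P_q(S)\le Cw_S$. Consequently,
\[
\sum_{Q\in\mq_j,\,Q\subset S}w_Q^{1-\nu}P_q(Q)^\nu\le C2^{(j-i)d(\nu-1)}w_S^{1-\nu}P_q(S)^\nu\le C2^{(j-i)d(\nu-1)}w_S(1\wedge\Delta_S)^\nu .
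\]
Moreover $d(\nu-1)\le d_*a$. This is clear when $\nu-1=a$; otherwise $\chi=1$ and $a=\gamma$, and then $d_*a\ge d$ by (\ref{param}). Summing over $S$ and taking expectations proves (\ref{stop}).

\medskip

\noindent(3) \emph{Covariances, summed over the cubes.}
Suppose that $2Kq\le n$. For $1\le i\le K$, let
\[
V_{Q,i}=\Big(\frac1{qw_Q}\sum_{t=(2i-2)q+1}^{(2i-1)q}\big(f(Z_t)-Pf\big)\Big)_{f\in\mf_Q},\qquad c_Q(L)=c(L;V_{Q,1},\dots,V_{Q,K}).
\]
We claim that, for $L\ge1$,
\begin{equation}\label{sumcov}
\sum_{Q\in\mq_j}w_Qc_Q(L)\le CK(\log n)\,L^{1+\chi}\big(2^{jd_*}/q\big)^\gamma .
\end{equation}
For each $Q$, take functions $g_Q,g'_Q$ as in the definition of $c_Q(L)$. Replacing $g_Q$ by $1-g_Q$ if necessary, we may assume that their covariance is nonnegative. Let $(\omega_Q)$ be independent uniform signs, independent of the data, and put
\[
G=\sum_{Q\in\mq_j}\omega_Q\sqrt{w_Q}\,g_Q(V_{Q,1},\dots,V_{Q,K-1}),\qquad G'=\sum_{Q\in\mq_j}\omega_Q\sqrt{w_Q}\,g'_Q(V_{Q,K}).
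\]
With covariances taken for fixed signs, $\E_\omega\cov(G,G')=\sum_Qw_Q\cov(g_Q,g'_Q)$.

The functions $G$ and $G'$ depend on $(K-1)q$ and $q$ observations respectively, separated by a gap of at least $q$. Moving one observation affects at most $2\cdot3^d$ cubes. Since $w_Q\ge2^{-jd}$, both functions have Lipschitz constant at most
\[
\Lambda=CL\,2^{j(\bar s+d/2)}/q .
\]
Let $\overline G,\overline G'$ be their projections on $[-b,b]$, where $b=C_1\log n$. For fixed data, $G$ and $G'$ are sums of random signs whose squared coefficients add up to at most $C\log n$. So their second moments are at most $C\log n$ and, for $C_1$ large enough, Hoeffding's inequality gives
\[
\E(G-\overline G)^2+\E(G'-\overline G')^2\le Cn^{-2\gamma}\log n .
\]
By the Cauchy--Schwarz inequality, replacing $G,G'$ by $\overline G,\overline G'$ changes $\E_\omega\cov(G,G')$ by at most $Cn^{-\gamma}\log n$. By (\ref{cov}),
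\[
|\cov(\overline G,\overline G')|\le A(Kqb\Lambda+\chi Kq^2\Lambda^2)q^{-\gamma}\le CK(\log n)\big(L2^{j(\bar s+d/2)}\big)^{1+\chi}q^{-\gamma}.
\]
As $(1+\chi)(\bar s+d/2)\le\gamma d_*$ and $q\le n$, this proves (\ref{sumcov}).

\medskip

\noindent(4) \emph{The recursion.}
Split $\{1,\dots,2Kq\}$ into $2K$ blocks of length $q$. The sum over the odd blocks and the sum over the even blocks have the same law. For $\tau\in(0,1]$, Lemma \ref{sum} applied to the vectors $2V_{Q,i}/(K\tau)$ therefore yields
\[
\PP\big(\Delta_Q(2Kq)>\tau\big)\le2\PP\Big(\Big|\sum_{i=1}^KV_{Q,i}\Big|_p>K\tau\Big)
\le C\big(K^{1-\nu}\tau^{-\nu}\E\Delta_Q(q)^\nu+\Theta c_Q(\Theta/\tau)\big).
\]
We have $(1\wedge x)^\nu\le n^{-\nu}+\int_{1/n}^1\nu\tau^{\nu-1}\ind\{x>\tau\}\,d\tau$ for $x\ge0$. Using (\ref{sumcov}), $\nu\ge1+\chi$ and $\nu-1\ge a$, we obtain
\[
\widetilde M_j(2Kq)\le Cn^{-\nu}\log n+C(\log n)K^{-a}M_j(q)+C\Theta^4(\log n)^2\big(2^{jd_*}/q\big)^\gamma .
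\]
It follows that
\begin{equation}\label{rec}
\widetilde M_j(2Kq)\le C(\log n)K^{-a}M_j(q)+C\Theta^4(\log n)^2\big(2^{jd_*}/q\big)^a .
\end{equation}
Indeed, if $2^{jd_*}\le q$ we use $a\le\min(\gamma,\nu)$, and otherwise we use $\widetilde M_j\le C\log n$.

Set $\Phi(q)=\max_{j:\,2^j\le n}(q2^{-jd_*})^aM_j(q)$. By (\ref{stop}) and (\ref{rec}),
\[
\Phi(1)\le C(\log n)^2,\qquad\Phi(2Kq)\le C(\log n)^2\Phi(q)+C\Theta^5(\log n)^3 .
\]
If $(2K)^i\le n$, then $i\le4p^2/\varepsilon$. The number of iterations is thus bounded independently of $n$, and $\Phi((2K)^i)\le C\Theta^5(\log n)^C$ for all such $i$.

\medskip

\noindent(5) \emph{Conclusion.}
By stationarity and Minkowski's inequality, the map $q\mapsto qM_j(q)^{1/\nu}$ is subadditive. Writing $n$ in base $2K$ and using $a/\nu<1$, we get
\[
M_j(n)^{1/\nu}\le CK\Theta^5(\log n)^C\big(2^{jd_*}/n\big)^{a/\nu}.
\]
By (\ref{norms}) and H\"older's inequality, the sum in the proposition is at most
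\[
H\sum_{Q\in\mq_j}w_Q\|\Delta_Q(n)\|_{L^\nu}\le H\Big(\sum_{Q\in\mq_j}w_Q\Big)^{1-1/\nu}M_j(n)^{1/\nu}\le Cn^{13\varepsilon}\big(2^{jd_*}/n\big)^{a/\nu}.
\]
Since $\varepsilon$ is arbitrary, the proposition is proved. \qed

\begin{lem}\label{gauss}
Assume (\textbf{A3}) with $\gamma>1$, and let $c=(\gamma-1)/(2\gamma+1)$. Let $\mf$ consist of $N$ functions with $|f|\le1$ and $\lip(f)\le\Lambda$, where $\Lambda\ge1$. Put $\Sigma(f)^2=\sum_{t\in\Z}\cov(f(Z_0),f(Z_t))$. Then, for all $q\ge1$ and $f\in\mf$,
\begin{equation}\label{var}
\big|q\var(P_qf)-\Sigma(f)^2\big|\le C\Lambda^2q^{-c},
\end{equation}
and
\begin{equation}\label{gmax}
\sqrt n\,\E\max_{f\in\mf}|(P_n-P)f|\le C\sqrt{\log(2N)}\,\max_{f\in\mf}\Sigma(f)+CN\Lambda^3n^{-c/18}.
\end{equation}
\end{lem}

\noindent\textbf{Proof.}
By (\ref{cov}), the covariance at lag $t\ne0$ is at most $C\Lambda^2|t|^{-\gamma}$ in absolute value. Since $c<\min(1,\gamma-1)$, this gives (\ref{var}).
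Fix $f$, and write $S_q=q(P_q-P)f$ and $\Sigma=\Sigma(f)$. The same bound gives $\E S_q^2\le C\Lambda^2q$ and $\Sigma\le C\Lambda$. For real $t$, let
\[
e_q(t)=\big|\E e^{\mathrm itS_q}-e^{-qt^2\Sigma^2/2}\big| .
\]
Split $S_q=S'+S''$ into consecutive sums of lengths $q_1$ and $q_2$. Let $S'''$ be $S''$ without its first $r=\lceil q^{1-2c}\rceil$ terms, with $S'''=0$ if no term remains. The Cauchy--Schwarz inequality gives
\[
\big|\cov(e^{\mathrm itS'}-1,\ e^{\mathrm itS''}-e^{\mathrm itS'''})\big|\le C\Lambda^2t^2\sqrt{qr}.
\]
Applying (\ref{cov}) to real and imaginary parts, with $b=2|t|q$, gives
\[
\big|\cov(e^{\mathrm itS'}-1,\ e^{\mathrm itS'''}-1)\big|\le C\Lambda^2t^2q^2r^{-\gamma}.
\]
Since $2-\gamma(1-2c)=1-c$, we conclude that $e_q(t)\le e_{q_1}(t)+e_{q_2}(t)+C\Lambda^2t^2q^{1-c}$.

Starting from length $n$, halve all the pieces $k$ times, as evenly as possible, where $2^k\le n^{5/6}<2^{k+1}$. The errors add up to at most $C\Lambda^2t^2\sum_{i<k}2^i(n2^{-i})^{1-c}\le C\Lambda^2t^2n^{1-c/6}$.
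Each of the $2^k$ final pieces has a length $q$ of order $n^{1/6}$. For such a piece, Taylor's formula and (\ref{var}) give $e_q(t)\le C\Lambda^2t^2q^{1-c}+C\Lambda^3|t|^3q^3$. Altogether,
\[
e_n(t/\sqrt n)\le C\Lambda^3(t^2+|t|^3)\,n^{-c/6}.
\]
Let $\mathcal N$ be a standard normal variable. Use $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}dt$ and cut the integral at $t=n^{c/18}$. This yields
\[
\sup_{y\in\R}\Big|\E|S_n/\sqrt n-y|-\E|\Sigma\mathcal N-y|\Big|\le C\Lambda^3n^{-c/18}.
\]
For $y\ge0$ we have $(|x|-y)_+=(|x-y|+|x+y|)/2-y$. So the left-hand side of (\ref{gmax}) is at most
\[
y+\sum_{f\in\mf}\E\big(\Sigma(f)|\mathcal N|-y\big)_++CN\Lambda^3n^{-c/18}.
\]
Take $y=\sqrt{2\log(2N)}\max_f\Sigma(f)$, and use $\E(|\mathcal N|-x)_+\le e^{-x^2/2}$ for $x\ge0$. \qed

\medskip

\noindent\textbf{Proof of part (i).}
For $Q\in\mq_j$, let $\zeta_Q=\phi_Q/\sum_{Q'\in\mq_j}\phi_{Q'}$. These functions sum to one on $[0,1]^d$, and they satisfy $0\le\zeta_Q\le\phi_Q$ and $\lip(\zeta_Q)\le C2^j$.
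For $g\in\ball$, let $T_Qg$ be the Taylor polynomial of degree $[s]$ of $g$ at $x_Q$, with its coefficients rounded towards zero to multiples of $2^{-js}$. Then $\lip(T_Qg)\le C$ on $[0,1]^d$, and $|T_Qg(x)-g(x)|\le C2^{-js}$ when $\|x-x_Q\|\le3\cdot2^{-j}$. As $g$ varies, $T_Qg$ takes at most $C2^{Cj}$ values.

Put $g_{-1}=0$ and $g_j=\sum_{Q\in\mq_j}\zeta_QT_Qg$. Then $\|g-g_j\|_\infty\le C2^{-js}$. For $\|x-x'\|\le2^{-j}$, write
\[
g_j(x)-g_j(x')=\sum_Q\zeta_Q(x)\big(T_Qg(x)-T_Qg(x')\big)+\sum_Q\big(\zeta_Q(x)-\zeta_Q(x')\big)\big(T_Qg(x')-g(x')\big).
\]
Since the cube is convex, this shows that $\lip(g_j)\le C(1+2^{j(1-s)})\le C2^{j(\bar s-s)}$.

For $Q\in\mq_j$ and a large enough constant $C_2$, the function
\[
f_{Q,g}=C_2^{-1}2^{js}\zeta_Q\,(\ell_{g_j}-\ell_{g_{j-1}})
\]
therefore satisfies $|f_{Q,g}|\le\phi_Q$ and $\lip(f_{Q,g})\le C2^{j\bar s}$, by (\textbf{A2}). It is determined by a bounded number of polynomials $T_{Q'}g$, attached to cubes of levels $j$ and $j-1$ near $Q$. Hence the sets $\mf_Q=\{\phi_Q\}\cup\{f_{Q,g}:g\in\ball\}$ satisfy the hypotheses of Proposition \ref{local}, with $C_0$ depending only on $d,s,\mk,\mk_\ell$.

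Define $J$ by $2^{Jd_*}\le n<2^{(J+1)d_*}$. Since $\ell_{g_J}-\ell_0=C_2\sum_{j\le J}2^{-js}\sum_{Q\in\mq_j}f_{Q,g}$, we have
\begin{equation}\label{chain}
\E U_n\le Cn^{-s/d_*}+C\sum_{j=0}^J2^{-js}E_j,\qquad\text{where }E_j=\sum_{Q\in\mq_j}\E\max_{f\in\mf_Q}|(P_n-P)f| .
\end{equation}
Proposition \ref{local} gives $2^{-js}E_j\le Cn^\varepsilon2^{-js}(2^{jd_*}/n)^{a/\nu}$. This bound is monotone in $j$. Evaluating it at $j=0$ and $j=J$ shows that it is at most $Cn^\varepsilon\max(n^{-a/\nu},n^{-s/d_*})=Cn^{-\rho+\varepsilon}$. As $J\le C\log n$ and $\varepsilon$ is arbitrary, (i) follows.

\medskip

\noindent\textbf{Proof of part (ii).}
Now $a=1$ and $\nu=2$. By (\ref{chain}) and $s>d_*/2$, it suffices to show that, for every $\varepsilon>0$,
\begin{equation}\label{levelj}
\sqrt n\,E_j\le C2^{j(d_*/2+\varepsilon)},\qquad0\le j\le J .
\end{equation}
Let $c$ be as in Lemma \ref{gauss}, and put $c'=c/\big(18(d+C_0+3\bar s)\big)$. If $2^j>n^{c'}$, then (\ref{levelj}) follows from Proposition \ref{local} with $c'\varepsilon$ in place of $\varepsilon$. If $2^j\le n^{c'}$, summing (\ref{gmax}) over the cubes gives
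\[
\sqrt n\,E_j\le C\sqrt{j+1}\sum_{Q\in\mq_j}\max_{f\in\mf_Q}\Sigma(f)+C .
\]
Take $q=2^{k(j+1)}$ with $k=\lceil2(d+\bar s)/c\rceil$. Apply (\ref{var}), and then Proposition \ref{local} with sample size $q$ and with $\varepsilon/(2k)$ in place of $\varepsilon$. We get
\[
\sum_{Q\in\mq_j}\max_{f\in\mf_Q}\Sigma(f)\le\sqrt q\sum_{Q\in\mq_j}\Big\|\max_{f\in\mf_Q}|(P_q-P)f|\Big\|_{L^2}+C2^{j(d+\bar s)}q^{-c/2}\le C2^{j(d_*+\varepsilon)/2}.
\]
This proves (\ref{levelj}), and with it the theorem. \qed

\subsection{Proof of Theorem \ref{upper}}
By Theorem \ref{approx} and (\textbf{A5}), there is a network $h_n\in\mathcal G_n$ with $\|h_n-h^*\|_{\infty,\mx}\le\delta_n$. For each sample there is a $g\in\ball$ with $\|\widehat h_n-g\|_{\infty,\mx}\le\delta_n$. By (\textbf{A2}) and (\ref{erm}),
\begin{align*}
R(\widehat h_n)-R(h^*)&\le\mk_\ell\delta_n+R(g)-R(h^*)\le\mk_\ell\delta_n+2U_n+\widehat R_n(g)-\widehat R_n(h^*)\\
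&\le3\mk_\ell\delta_n+2U_n+\widehat R_n(\widehat h_n)-\widehat R_n(h_n)\le(3\mk_\ell+1)\delta_n+2U_n .
\end{align*}
Since $\delta_n\le n^{-\rho}$, Theorem \ref{dev} gives both bounds in expectation. The last assertion follows from Markov's inequality, with $\varepsilon<\rho-1/\alpha$. \qed

\subsection{Proof of Theorem \ref{lower}}
We prove a lower bound for each term of (\ref{rho}). The terms $1/2$ and $s/d$ follow from a standard use of Assouad's method \cite[Chapter 2]{Ts}. The term $\gamma/(1+\gamma)$ comes from rare long excursions, a device familiar from strong mixing \cite{DMR}. The main case is (3) below.

A \emph{refresh chain} with rate $b\in(0,1]$ and a given law is a stationary Markov chain which, at each step, is redrawn from that law with probability $b$ and otherwise keeps its value. Such a chain is reversible. All the processes below are functions of finite irreducible aperiodic stationary Markov chains, so they are stationary and ergodic. We use the inequality $e^{-x}\le C_\gamma x^{-\gamma}$ for $x>0$.

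\medskip

\noindent(1) \emph{A hypercube of processes.}
Let $M\ge1$ be an integer and $m=M^d$. Divide $[0,1]^d$ into $m$ equal cubes with centers $o_k$, and set $x_k^{\pm1}=o_k\pm\mathbf e/(4M)$. Fix a smooth function $\varphi$ with compact support in $(-1/2,1/2)^d$ and $\varphi(\pm\mathbf e/4)=\pm1$. Let $\delta=c_0M^{-s}$. If $c_0\in(0,1]$ is small enough, independently of $M$, then
\[
h_\omega(x)=\delta\sum_{k=1}^m\omega_k\,\varphi\big(M(x-o_k)\big)
\]
belongs to $\ball$ for all $\omega\in\{-1,1\}^m$.

Let $\mu\in(0,1/4]$. For each $k$, let $(\xi_{k,t})_t$ be a refresh chain on $\{-1,1\}$ with rate $b$ and $\PP(\xi_{k,t}=\omega_k)=(1+\mu)/2$. Let $I_t$ be uniform on $\{1,\dots,m\}$ and let $\varsigma_t$ be a uniform sign. The chains and the variables $I_t,\varsigma_t$, $t\in\Z$, are all independent. Define
\[
Z_t=\big(x_{I_t}^{\varsigma_t},\ \delta\,\varsigma_t\,\xi_{I_t,t}\big).
\]
Given $X_0=x_k^{\pm1}$, the output equals $\pm\delta\omega_k$ with probability $(1+\mu)/2$, and the opposite value otherwise. Thus $h_\omega$ minimizes the risk, and every predictor $h$ satisfies
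\[
R(h)-R(h_\omega)\ge\frac{\mu\delta}{2m}\sum_{k=1}^m\ind\{\omega_kh(x_k^{+1})\le0\}.
\]
Suppose that the laws of $(Z_1,\dots,Z_n)$ are within $1/2$ in total variation whenever two values of $\omega$ differ in one coordinate. For $h=\widetilde h_n$ and uniformly distributed $\omega$, each of the above events then has probability at least $1/4$. Hence
\begin{equation}\label{assouad}
\max_\omega\E_\omega\big[R(\widetilde h_n)-R(h_\omega)\big]\ge\mu\delta/8 .
\end{equation}

\noindent(2) \emph{The terms $1/2$ and $s/d$.}
Take $b=1$. The observations are then independent, so (\textbf{A3}) holds. The Kullback--Leibler divergence between neighboring laws is $\frac{n\mu}m\log\frac{1+\mu}{1-\mu}\le4n\mu^2/m$. This is at most $1/4$ for $(M,\mu)=(1,1/(4\sqrt n))$ and for $(M,\mu)=(\lceil n^{1/d}\rceil,1/4)$. By Pinsker's inequality, (\ref{assouad}) applies. It gives lower bounds of order $n^{-1/2}$ and $n^{-s/d}$.

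\medskip

\noindent(3) \emph{The terms $2s\gamma/(d+2\bar s)$ and $s\gamma/(d+2\bar s)$.}
Take $b=1/n$ and $\mu=1/4$. Over the times $1,\dots,n$, the $k$-th chain uses on average $1+(n-1)b\le2$ draws. A draw under $\omega_k=1$ and a draw under $\omega_k=-1$ can be coupled so that they differ with probability $\mu$. Neighboring laws are therefore within $2\mu=1/2$ in total variation, and (\ref{assouad}) gives the lower bound $c_0M^{-s}/32$ for every $M$. It remains to choose $M$ so that (\textbf{A3}) holds.

Let $g_1,g_2$ be as in Definition \ref{wd}, with $s_u=0$. Write $\xi_0=(\xi_{k,0})_k$ and $G_i(\xi_0)=\E[g_i\mid\xi_0]$. Given $\xi_0$, the observations up to time $0$ are independent of the later ones. Hence $\cov(g_1,g_2)=\cov(G_1,G_2)$.

Flip $\xi_{k,0}$, keeping the refresh times, the later draws and all the $I_t,\varsigma_t$ fixed. For $t\ge r$, the observation $Z_t$ changes only if $I_t=k$ and the $k$-th chain is not refreshed at any of the times $1,\dots,t$. This has probability at most $e^{-br}/m$, and $Z_t$ then moves by $2\delta\le2M^{-s}$.
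There is a second coupling. The signs $\varsigma'_t=\varsigma_t\xi_{I_t,t}$ are also independent and uniform, and independent of the chains and of the $I_t$. If we keep the $\varsigma'_t$ fixed instead of the $\varsigma_t$, the flip leaves $Y_t$ unchanged and moves $X_t$ by $1/(2M)$.
The better of the two couplings shows that the flip changes $G_2$ by at most $2v\lip(g_2)M^{-\bar s}e^{-br}/m$.

The coordinates of $\xi_0$ are independent. A function of independent variables with bounded differences $a_k$ has variance at most $\sum_ka_k^2/4$ \cite[Corollary 3.2]{BLM}. Applying this to $G_2$, and to $G_1$ after reversing time, we get
\[
\sqrt{\var\,G_2}\le v\lip(g_2)M^{-\bar s-d/2}e^{-r/n},\qquad
\sqrt{\var\,G_1}\le\min\big\{1,\ u\lip(g_1)M^{-\bar s-d/2}\big\}.
\]
So the process is $\theta$-dependent with coefficients $M^{-\bar s-d/2}e^{-r/n}$, and $\kappa$-dependent with coefficients $M^{-2\bar s-d}e^{-r/n}$. These properties imply $\eta$- and $\lambda$-dependence respectively, with the same coefficients. Thus (\textbf{A3}) holds as soon as
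\[
C_\gamma n^\gamma M^{-(1+\chi)(\bar s+d/2)}\le A .
\]
The smallest such $M$ gives a lower bound of order $n^{-2s\gamma/((1+\chi)(d+2\bar s))}$.

\medskip

\noindent(4) \emph{The term $\gamma/(1+\gamma)$, for $\chi=0$.}
Let $b=n^{-1/(1+\gamma)}$ and $\mu=c_1b^\gamma$, where $c_1=\min\{1,A/C_\gamma\}/4$. Let $(\xi_t)$ be a refresh chain with rate $b$ and law Bernoulli$(\mu)$. For $\omega=\pm1$, set $Z_t=(\xi_t\mathbf e,\ \omega c_0\xi_t)$. The predictor $x\mapsto\omega c_0x_1$ has zero risk, and it belongs to $\ball$ if $c_0$ is small enough.

With the notation of (3), $|G_2(1)-G_2(0)|\le2v\lip(g_2)e^{-br}$. Therefore
\[
|\cov(g_1,g_2)|\le\E|G_2-\E G_2|\le4\mu v\lip(g_2)e^{-br}\le v\lip(g_2)Ar^{-\gamma},
\]
and (\textbf{A3}) holds. The event $\xi_1=\dots=\xi_n=0$ has probability at least $1-\mu(1+nb)\ge1/2$. On this event the sample does not depend on $\omega$. The excess risk of $h$ is at least $\mu|h(\mathbf e)-\omega c_0|$, whose average over $\omega$ is at least $\mu c_0$. The minimax risk is thus at least $\mu c_0/2$, which is of order $n^{-\gamma/(1+\gamma)}$.

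The largest of the bounds obtained in (2), (3) and (4) is of order $n^{-\rho}$. \qed

\subsection{Proof of Proposition \ref{fail}}
Let $c_0=\min(1,\mk,F)$. Let the $Y_t$ be independent, equal to $c_0$ with probability $3/4$ and to $-c_0$ otherwise. Let $(\xi_t)$ be an independent refresh chain with rate $b=n^{-2}$ and the uniform law on $\{-1,1\}$. Put $\delta=\min\{1,A/C_\gamma\}\,b^\gamma$ and
\[
X_t=\delta\,\mathbf e\,\ind\{\xi_tY_t>0\}.
\]
Flipping $\xi_t$ moves $Z_t$ by $\delta$. The argument of case (3) above therefore shows that the process is both $\theta$- and $\kappa$-dependent, with coefficients $\delta e^{-br}\le Ar^{-\gamma}$. Since $X_0$ and $Y_0$ are independent, the constant $c_0$ minimizes the risk. The law of the process thus belongs to $\mathcal P$.

With probability tending to one, $\xi_1=\dots=\xi_n$ and some $Y_t$ with $1\le t\le n$ equals $-c_0$. On this event, the function
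\[
x\mapsto\xi_1c_0\big(2\sigma(x_1/\delta)-2\sigma(x_1/\delta-1)-1\big)
\]
has empirical risk zero. For large $n$ it belongs to $\mh_\sigma(L_n,N_n,S_n,B_n,F)$, because the factor $1/\delta=\mathcal O(n^{2\gamma})$ can be spread over a bounded number of layers.
So every minimizer interpolates the data, and takes the value $-c_0$ at one of the two equally likely inputs $0$ and $\delta\mathbf e$. The conditional excess risk at that input is $c_0$. The excess risk is therefore at least $c_0/2$. \qed

\end{document}
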